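# Analyzing Spectral Clipping via Nonexpansiveness

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang, Semenov and Stich (2026) proved that SGD with spectral clipping tolerates low-rank noise spikes of arbitrary size. Their proof follows the singular vectors of the noisy gradient, using Wedin's theorem, principal angles and a rotation-alignment lemma. We give a short proof that needs none of these tools. It rests on two facts: (i) the part of a matrix removed by clipping is a 1-Lipschitz function of the matrix; (ii) this part has mean zero once the signal is projected away from the spike. We recover the theorem with its original step size, threshold and constants, under weaker hypotheses. The proof also bounds the bias of the clipped gradient. For large spikes, it saves a factor of the spike rank in the noise term. The inequality behind (i) also gives a compact proof of their Frank–Wolfe theorem for clipped momentum.

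## 1. Introduction

Spectral clipping caps the singular values of a matrix at a threshold. Jiang, Semenov and Stich (2026), cited below as [JSS], use it in two ways in language model training and prove a convergence theorem for each. Clipping the momentum gives a composite Frank–Wolfe method [JSS, Theorem 3.4]. Clipping a stochastic gradient $G+\ell UV^T$, whose noise is a random rank-$r$ spike, gives an iteration complexity that stays bounded as $\ell\to\infty$ [JSS, Theorem 4.6].

The second theorem is the technical core of that paper and is our main subject. Clipping is nonlinear, so one must show that the clipped gradient still points along $G$ on average. The only proof we know of estimates how $G$ rotates the singular vectors of the spike, and ends with a sum of seven error terms.

These singular vectors can be avoided altogether. Let $R(X)$ be what clipping removes from $X$, let $N=\ell UV^T$, and put $G_\perp=(I-UU^T)G(I-VV^T)$. If the threshold is at least $\|G\|_2$, then $R(N+G_\perp)$ is a fixed multiple of $N$ and has mean zero. Since $R$ is 1-Lipschitz, the bias of clipping satisfies

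$$
\|\mathbb E\,R(N+G)\|_F=\|\mathbb E[R(N+G)-R(N+G_\perp)]\|_F\le \mathbb E\|G-G_\perp\|_F .
$$

The right side is small because $r$ random directions capture little of a fixed matrix.

**Contributions.**

**1) A Short Proof of Robustness to Spikes.** We prove [JSS, Theorem 4.6] and its key estimate [JSS, Lemma 4.2] from the singular value decomposition (SVD) and elementary inequalities. The proof uses no spectral gap and treats small and large spikes together. It is given in full in Appendices B and C.

**2) Weaker Hypotheses.** The admissible rank grows linearly with the dimension, rather than as its square root. The clipping threshold no longer depends on the rank.

**3) The Frank–Wolfe Theorem.** We also prove both parts of [JSS, Theorem 3.4], with smaller constants in the momentum case. Here we only shorten a standard argument (Jaggi, 2013; Mokhtari et al., 2020).

**Notations.** Unless stated otherwise, matrices lie in $\mathbb R^{m\times n}$, and $q=\min(m,n)$. The inner product is $\langle X,Y\rangle=\operatorname{tr}(X^TY)$, with norm $\|\cdot\|_F$. The spectral norm is $\|\cdot\|_2$, and $t_+=\max(t,0)$.

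Appendix A gives the origins of the tools we use and discusses other recent work.

## 2. Preliminaries and Setup

Fix $c>0$. For a matrix with SVD $X=\sum_i\sigma_iu_iv_i^T$, define the clipped matrix and the residual by

$$
\operatorname{clip}_c(X)=\sum_i\min(\sigma_i,c)\,u_iv_i^T,
\qquad
R(X)=X-\operatorname{clip}_c(X)=\sum_i(\sigma_i-c)_+\,u_iv_i^T .
$$

Neither depends on the choice of SVD. The following facts are classical, and Appendix B includes their proof.

**Lemma 2.1.** *For all $X,Y$ and all $Z$ with $\|Z\|_2\le c$,*

$$
\langle R(X),\,Z-\operatorname{clip}_c(X)\rangle\le0, \tag{1}
$$

$$
\|R(X)-R(Y)\|_F\le\|X-Y\|_F. \tag{2}
$$

Throughout, $f:\mathbb R^{m\times n}\to\mathbb R$ is differentiable and $g(X)$ is a stochastic gradient at $X$. Each oracle call uses fresh randomness, so the assumptions on $g$ hold conditionally on the past.

**Assumption 2.2.** For some $L>0$ and all $X,Y$, we have $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$.

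Integrating along a segment gives the usual consequence

$$
f(Y)\le f(X)+\langle\nabla f(X),Y-X\rangle+\tfrac L2\|Y-X\|_F^2. \tag{3}
$$

## 3. Clipping the Update: Constrained Optimization with Weight Regularization

Fix $b,D_2>0$. Consider minimizing $F=f+\psi$, where $\psi(X)=\frac b2\|X\|_F^2$, over $Q=\{X:\|X\|_2\le D_2\}$. Let $F^\star$ be the minimum and $D_F$ the Frobenius diameter of $Q$. The curvature constant is

$$
C_f=\sup_{X,S\in Q,\ 0<\gamma\le1}\ \frac2{\gamma^2}\Big(f(X+\gamma(S-X))-f(X)-\gamma\langle\nabla f(X),S-X\rangle\Big).
$$

The method of [JSS] has weight decay $\lambda>0$. It starts from a feasible point $X_0\in Q$ with $M_0=g(X_0)$, and iterates

$$
X_{k+1}=(1-\lambda\eta_k)X_k-\alpha\eta_k\operatorname{clip}_c(M_k),
\qquad
M_{k+1}=(1-\beta_k)M_k+\beta_k\,g(X_{k+1}). \tag{4}
$$

**Assumption 3.1.** The oracle satisfies $\mathbb E\,g(X)=\nabla f(X)$ and $\mathbb E\|g(X)-\nabla f(X)\|_F^2\le\sigma^2/B$.

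This holds for an average of $B$ independent unbiased samples, each of variance at most $\sigma^2$.

**Theorem 3.2.** *Suppose that $f$ is convex and Assumption 3.1 holds. Run (4) with $c=bD_2$, $\alpha=\lambda/b$ and $\lambda\eta_k=2/(k+2)$, and let $K\ge1$.*

*(a) If $\beta_k\equiv1$, then*

$$
\mathbb E[F(X_K)-F^\star]\le\frac{2C_f}{K+1}+\frac{D_F\sigma}{\sqrt B}.
$$

*(b) If Assumption 2.2 holds and $\beta_k=(k+1)^{-2/3}$, then*

$$
\mathbb E[F(X_K)-F^\star]\le\frac{2C_f}{K+1}+\frac{7LD_F^2+3.5\,D_F\sigma/\sqrt B}{K^{1/3}}.
$$

This is [JSS, Theorem 3.4], where the constants in (b) are $12.4$ and $6.2$. The proof there unrolls the momentum recursion and uses three auxiliary lemmas on sequences. In Appendix D, a two-line induction on the mean squared error replaces them.

## 4. Clipping the Gradient: Robustness to Low-Rank Spikes

### 4.1 Bias and Second Moment

**Definition 4.1.** A *spike with parameters $(\ell,r,\kappa)$* is a random matrix $N=\ell UV^T$, where $\ell>0$ is fixed, $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ have orthonormal columns, and

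$$
\mathbb E[UV^T]=0,\qquad
\mathbb E[UU^T]\preceq\frac{\kappa r}{m}I,\qquad
\mathbb E[VV^T]\preceq\frac{\kappa r}{n}I .
$$

The noise model of [JSS] takes $U$ and $V$ independent and centered, which implies the first condition. The other two conditions are theirs.

**Lemma 4.2.** *Let $G$ be fixed with $\|G\|_2\le c$, and let $N$ be a spike with parameters $(\ell,r,\kappa)$. Put $\tilde g=\operatorname{clip}_c(G+N)$ and $\delta=\sqrt{2\kappa r/q}$. Then*

$$
\|\mathbb E\tilde g-G\|_F\le\delta\|G\|_F, \tag{5}
$$

$$
\mathbb E\|\tilde g\|_F^2\le\|G\|_F^2+r\min(c,\ell)^2. \tag{6}
$$

*In particular, $\mathbb E\langle G,\tilde g\rangle\ge(1-\delta)\|G\|_F^2$.*

It is observed in [JSS, Appendix E.2] that clipping acts only on the spike when the spike is orthogonal to the singular vectors of $G$. Our step is to reduce the general case to this one: by (2), replacing $G$ with $G_\perp$ changes the residual by at most $\|G-G_\perp\|_F$. The details are in Appendix C.1.

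**Comparisons.** Lemma 4.2 contains [JSS, Lemma 4.2].

| | [JSS, Lemma 4.2] | Lemma 4.2 above |
|---|---|---|
| Spike size | $\ell\ge9\sqrt r\,\lVert G\rVert_2$ | any $\ell>0$ |
| Condition for $\mathbb E\langle G,\tilde g\rangle\ge\frac13\lVert G\rVert_F^2$ | $25\kappa r^2\le q$ | $9\kappa r\le2q$ |
| Noise term in the second moment | $r\min(c,\ell+\lVert G\rVert_2)^2$ | $r\min(c,\ell)^2$ |

In addition, (5) bounds the whole bias, whose analysis is left open in [JSS, Appendix E.2].

### 4.2 Convergence

Consider clipped SGD for the unconstrained minimization of $f$:

$$
X_{k+1}=X_k-\eta\operatorname{clip}_c(g(X_k)). \tag{7}
$$

Let $F^0=f(X_0)-\inf f<\infty$, and draw $\hat X_K$ uniformly from $X_0,\dots,X_{K-1}$.

**Assumption 4.3.** For some $M>0$ and every $X$, we have $\|\nabla f(X)\|_2\le M$, and $g(X)-\nabla f(X)$ is a spike with parameters $(\ell,r,\kappa)$. The law of the spike may depend on $X$.

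**Theorem 4.4.** *Suppose that Assumptions 2.2 and 4.3 hold with $9\kappa r\le2q$. Take any $\epsilon>0$, $c\ge M$ and $\rho\ge\min(c,\ell)$. Run (7) with*

$$
\eta=\Big(3L+\frac{6rL\rho^2}{\epsilon^2}\Big)^{-1}.
$$

*Then $\mathbb E\|\nabla f(\hat X_K)\|_F^2\le\epsilon^2$ for every positive integer*

$$
K\ge\frac{36LF^0}{\epsilon^2}+\frac{72\,r\rho^2LF^0}{\epsilon^4}.
$$

The proof is in Appendix C.2.

**Recovering the Original Theorem.** The hypothesis $25\kappa r^2\le q$ of [JSS, Theorem 4.6] implies $9\kappa r\le2q$. The choices

$$
c=10\sqrt r\,M,\qquad \rho=\min\big(10\sqrt r\,M,\ 10\ell/9\big)
$$

are admissible for every $\ell>0$. They give exactly the threshold, step size and iteration bound of that theorem.

**Remark 4.5.** The choices $c=M$ and $\rho=\min(M,\ell)$ give the complexity

$$
O\Big(\frac{LF^0}{\epsilon^2}+r\min(M,\ell)^2\,\frac{LF^0}{\epsilon^4}\Big).
$$

For $\ell\ge\sqrt r\,M$, the factor $r^2M^2$ in [JSS] thus becomes $rM^2$.

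## 5. Conclusion

The robustness of spectral clipping to low-rank spikes follows from one comparison, between the signal and its part orthogonal to the spike. Two questions remain outside this analysis. One is to treat the soft clipping map used in the experiments of [JSS], which also changes singular values below the threshold. The other is to combine both kinds of clipping in the constrained problem, where the gradient, and hence the bound (5), need not vanish at the optimum.

# Appendix

## A. Further Related Work

**Projection and Thresholding.** Inequality (1) says that clipping is the Frobenius projection onto the spectral ball. This fact appears in [JSS], where it is used for the Frank–Wolfe reformulation but not for spikes, and in Yi (2026). The residual $R$ is the singular value thresholding operator of Cai et al. (2010). Its nonexpansiveness is an instance of the theory of proximal maps (Moreau, 1965) and is proved directly by Ma et al. (2011). The projection $G\mapsto G_\perp$ is familiar from the subdifferential of the nuclear norm (Watson, 1992) and from matrix completion (Candès and Recht, 2009). Our contribution is to combine these tools to bound the bias of clipping.

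**Convergence Arguments.** The trace computation in Appendix C.1 also occurs in [JSS]. Appendix C.2 is the standard descent argument (Ghadimi and Lan, 2013), as used in [JSS]; see Ajalloeian and Stich (2020) for general biased oracles. Appendix D follows the scheme of Mokhtari et al. (2020, Lemmas 1 and 2), who treat the problem without a regularizer and with other schedules. Its weighted telescoping sum is the one in [JSS].

**Other Analyses of Spectral Clipping.** Yukhimchuk et al. (2026) study spectrally clipped SGD under a general moment bound on the noise. Their convergence rate uses a threshold that grows with the noise level, and it is not uniform in the spike size. Liu et al. (2026) analyze a different method for nonsmooth problems, in which the clipped momentum is fed back into the momentum recursion.

## B. The Projection Lemma

**Proof of Lemma 2.1.** Let $X=\sum_i\sigma_iu_iv_i^T$ be an SVD. Since $u_i^TZv_i\le\|Z\|_2\le c$,

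$$
\langle R(X),Z-\operatorname{clip}_c(X)\rangle=\sum_{i:\,\sigma_i>c}(\sigma_i-c)(u_i^TZv_i-c)\le0 .
$$

This is (1). Apply it at $X$ with $Z=\operatorname{clip}_c(Y)$, and at $Y$ with $Z=\operatorname{clip}_c(X)$. Adding the two gives

$$
\big\langle R(X)-R(Y),\ \operatorname{clip}_c(X)-\operatorname{clip}_c(Y)\big\rangle\ge0 .
$$

The two arguments of this inner product sum to $X-Y$, so expanding $\|X-Y\|_F^2$ gives (2). ∎

## C. Analysis of Clipped SGD under Spikes

### C.1 Proof of Lemma 4.2

*Bias.* Put $G_\perp=(I-UU^T)G(I-VV^T)$. Since $U^TG_\perp=0$ and $G_\perp V=0$, adding $\ell UV^T$ to a compact SVD of $G_\perp$ gives an SVD of $N+G_\perp$. Also $\|G_\perp\|_2\le\|G\|_2\le c$. Therefore

$$
R(N+G_\perp)=(\ell-c)_+UV^T,
$$

which has mean zero. As $\tilde g=G+N-R(N+G)$ and $\mathbb EN=0$, Jensen's inequality and (2) give

$$
\|\mathbb E\tilde g-G\|_F^2=\big\|\mathbb E[R(N+G)-R(N+G_\perp)]\big\|_F^2\le\mathbb E\|G-G_\perp\|_F^2 .
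$$

The two summands of $G-G_\perp=UU^TG+(I-UU^T)GVV^T$ are orthogonal. Their norms are at most $\|U^TG\|_F$ and $\|GV\|_F$. Hence

$$
\mathbb E\|G-G_\perp\|_F^2
\le\operatorname{tr}\big(G^T\,\mathbb E[UU^T]\,G\big)+\operatorname{tr}\big(G\,\mathbb E[VV^T]\,G^T\big)
\le\frac{2\kappa r}{q}\|G\|_F^2 .
$$

This proves (5). The bound on $\mathbb E\langle G,\tilde g\rangle$ follows by Cauchy–Schwarz.

*Second moment.* Let $g=G+N$. Clipping keeps the singular vectors and does not increase the singular values, so $\tilde g^T\tilde g\preceq g^Tg$. Thus $\|\tilde gW\|_F\le\|gW\|_F$ for every $W\in\mathbb R^{n\times n}$. With $W=I$, this gives

$$
\mathbb E\|\tilde g\|_F^2\le\mathbb E\|g\|_F^2=\|G\|_F^2+r\ell^2 .
$$

With $W=I-VV^T$ we have $gW=GW$. Since $\|\tilde g\|_2\le c$,

$$
\|\tilde g\|_F^2=\|\tilde gW\|_F^2+\|\tilde gV\|_F^2\le\|G\|_F^2+rc^2 .
$$

These two bounds give (6). ∎

### C.2 Proof of Theorem 4.4

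The condition $9\kappa r\le2q$ says that $\delta\le\frac23$. Apply (3) to the step (7), and use Lemma 4.2 conditionally on the past with $G=\nabla f(X_k)$. This gives

$$
\mathbb Ef(X_{k+1})\le\mathbb Ef(X_k)-\eta\Big(\frac13-\frac{L\eta}2\Big)\mathbb E\|\nabla f(X_k)\|_F^2+\frac{L\eta^2r\rho^2}2 .
$$

Since $\eta\le1/(3L)$, the bracket is at least $\frac16$. Summing over $0\le k<K$ yields

$$
\mathbb E\|\nabla f(\hat X_K)\|_F^2\le\frac{6F^0}{\eta K}+3L\eta r\rho^2 .
$$

The second term is at most $\epsilon^2/2$ by the choice of $\eta$. The first is at most $\epsilon^2/2$ when $K\ge12F^0/(\eta\epsilon^2)$, which is the stated bound. ∎

## D. Analysis of Clipped Momentum

**Proof of Theorem 3.2.** Let $X^\star$ minimize $F$ on $Q$, and set

$$
\gamma_k=\frac2{k+2},\qquad S_k=-\frac1b\operatorname{clip}_c(M_k),\qquad E_k=M_k-\nabla f(X_k),\qquad e_k=\mathbb E\|E_k\|_F^2 .
$$

Then $S_k\in Q$ and $X_{k+1}=(1-\gamma_k)X_k+\gamma_kS_k$, so all iterates lie in $Q$.

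*Descent.* Inequality (1) with $X=M_k$ and $Z=-bX^\star$ gives $\langle M_k+bS_k,S_k-X^\star\rangle\le0$. Consequently,

$$
\langle\nabla f(X_k)+bS_k,\ S_k-X^\star\rangle\le D_F\|E_k\|_F .
$$

By the definition of $C_f$ and the convexity of $f$ and $\psi$,

$$
\begin{aligned}
F(X_{k+1})
&\le(1-\gamma_k)F(X_k)+\gamma_k\big[f(X_k)+\langle\nabla f(X_k),S_k-X_k\rangle+\psi(S_k)\big]+\tfrac12\gamma_k^2C_f\\
&\le(1-\gamma_k)F(X_k)+\gamma_k\big[F^\star+\langle\nabla f(X_k)+bS_k,S_k-X^\star\rangle\big]+\tfrac12\gamma_k^2C_f\\
&\le(1-\gamma_k)F(X_k)+\gamma_k\big[F^\star+D_F\|E_k\|_F\big]+\tfrac12\gamma_k^2C_f .
\end{aligned}
$$

The second line uses the tangent inequalities for $f$ at $X_k$ and for $\psi$ at $S_k$, both evaluated at $X^\star$. Subtract $F^\star$, take expectations and multiply by $(k+1)(k+2)/2$. The sum over $k<K$ telescopes to give

$$
\mathbb E[F(X_K)-F^\star]\le\frac{2C_f}{K+1}+\frac{2D_F}{K(K+1)}\sum_{k=0}^{K-1}(k+1)\sqrt{e_k}. \tag{8}
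$$

If $\beta_k\equiv1$, then $e_k\le\sigma^2/B$ for all $k$, and (a) follows.

*Momentum error.* For (b), write

$$
E_{k+1}=(1-\beta_k)E_k+J_k+\beta_k\big(g(X_{k+1})-\nabla f(X_{k+1})\big),
$$

where $J_k=(1-\beta_k)(\nabla f(X_k)-\nabla f(X_{k+1}))$. Smoothness gives $\|J_k\|_F\le LD_F\gamma_k\le2LD_F\beta_k^{3/2}$. By convexity of the squared norm,

$$
\|(1-\beta_k)E_k+J_k\|_F^2\le(1-\beta_k)\|E_k\|_F^2+\|J_k\|_F^2/\beta_k .
$$

The last term of $E_{k+1}$ has mean zero given the past, and the past determines $E_k$ and $J_k$. Hence, with $A^2=4L^2D_F^2+\sigma^2/B$,

$$
e_{k+1}\le(1-\beta_k)e_k+A^2\beta_k^2 .
$$

We claim that $e_k\le3A^2\beta_k$. This holds for $k=0$. If it holds for $k$, then

$$
e_{k+1}\le3A^2\beta_k\big(1-\tfrac23\beta_k\big)\le3A^2\beta_{k+1},
$$

because Bernoulli's inequality gives $\beta_{k+1}/\beta_k=(1+\frac1{k+1})^{-2/3}\ge1-\frac2{3(k+1)}\ge1-\frac23\beta_k$.

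Each summand in (8) is therefore at most $\sqrt3\,AK^{2/3}$, so the last term of (8) is at most $2\sqrt3\,AD_FK^{-1/3}$. Since $A\le2LD_F+\sigma/\sqrt B$ and $2\sqrt3<3.5$, this proves (b). ∎
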